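# Short Convergence Proofs and Two Counterexamples for Tikhonov Regularized Nonnegative Matrix Factorization with Automatic Parameters

Claude

*Autonomous unpublished manuscript*

*Abstract*—Mirzal's algorithm for Tikhonov regularized nonnegative matrix factorization (NMF) is stated to converge, for suitable initial parameters, to a stationary point whose parameters lie at L-corners. We show that this theorem is false as stated. For some data no such point exists, and the recommended initial parameters can make the factors diverge. We then prove corrected statements by short arguments that use no auxiliary function. If the corner equations include the algorithm's small safeguard constants, the theorem holds for all data and all initial factors, although the limit we obtain is degenerate. The factors also converge for fixed positive parameters, and one change to the parameter rule gives convergence from every initialization when the data cannot be fitted exactly.

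## I. INTRODUCTION

In NMF, a data matrix $\mathbf A\in\mathbb R_+^{M\times N}$ is approximated by a product

$$\mathbf A\approx\mathbf{BC},\qquad \mathbf B\in\mathbb R_+^{M\times R},\quad \mathbf C\in\mathbb R_+^{R\times N}.$$

Lee and Seung [2] proved, by means of an auxiliary function, that their multiplicative updates never increase the squared error. Lin [3] modified the updates so that all limit points are stationary. For regularized objectives, the simplest analysis we know is that of Zhao and Tan [4]. It uses surrogate functions and a comparison of two subsequences, assumes constant parameters and a positive $\ell_1$ penalty, and concerns convergence to the set of stationary points.

Mirzal [1] combined Lin's updates with the L-curve rule of Oraintara et al. [5], which changes the regularization parameters in every iteration. The main result, [1, Theorem 12], asserts that for appropriate initial parameters the factors converge to a stationary point and the parameters converge to the corresponding L-corners. The initial parameters recommended there are zero.

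**We do not prove that statement at full strength, because it is false.** Our results are the following.

1) If the parameters converge monotonically to positive limits, the factors are bounded and all their limit points are stationary (theorem 1). Under a rate condition, which covers constant parameters, the whole sequence converges (theorem 2). This replaces the analysis of the factors in [1, Theorems 1–9].
2) With L-corners as characterized in [1], the conclusion can fail for every initialization (theorem 3). With zero initial parameters it can fail however L-corners are defined (theorem 4).
3) If an L-corner is taken to mean a fixed point of the parameter rule actually used, then appropriate initial parameters do exist (theorem 5). A modified rule makes their choice unnecessary (theorem 6).

No result of [1] is used in our convergence proofs. Theorems 2 and 6 use the classical Łojasiewicz inequality, and everything else is elementary.

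## II. TIKHONOV REGULARIZED NMF

Write $\mathfrak a_m,\mathfrak b_m$ for the rows of $\mathbf A,\mathbf B$, and $\mathbf a_n,\mathbf c_n$ for the columns of $\mathbf A,\mathbf C$. Unmarked norms are Euclidean or Frobenius, and inequalities between arrays are entrywise. We collect the factors in a vector $z=(\mathbf B,\mathbf C)$ and the parameters in $\lambda=(\boldsymbol\beta,\boldsymbol\alpha)\ge0$. The objective is

$$J_\lambda(z)=\frac12\|\mathbf A-\mathbf{BC}\|^2+\frac12\sum_m\beta_m\|\mathfrak b_m\|^2+\frac12\sum_n\alpha_n\|\mathbf c_n\|^2 .$$

A point is *stationary* if it satisfies the Karush-Kuhn-Tucker (KKT) conditions

$$z\ge0,\qquad\nabla J_\lambda(z)\ge0,\qquad z\odot\nabla J_\lambda(z)=0,\tag{1}$$

where $\odot$ is the entrywise product.

An L-corner is a point where the L-curve touches a line of prescribed negative slope. Let $\gamma_m^B,\gamma_n^C>0$ be the absolute values of these slopes. In [1, Theorem 10], L-corners are required to satisfy the *corner equations*

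$$\beta_m\|\mathfrak b_m\|^2=\gamma_m^B\|\mathfrak a_m-\mathfrak b_m\mathbf C\|^2,\qquad \alpha_n\|\mathbf c_n\|^2=\gamma_n^C\|\mathbf a_n-\mathbf{Bc}_n\|^2\qquad\forall m,n.\tag{2}$$

The algorithm instead iterates the *safeguarded corner equations*

$$\beta_m=\gamma_m^B\frac{\|\mathfrak a_m-\mathfrak b_m\mathbf C\|^2}{\|\mathfrak b_m\|^2+\delta_B},\qquad \alpha_n=\gamma_n^C\frac{\|\mathbf a_n-\mathbf{Bc}_n\|^2}{\|\mathbf c_n\|^2+\delta_C}\qquad\forall m,n,\tag{3}$$

with small constants $\delta_B,\delta_C>0$.

## III. THE ALGORITHM FOR TIKHONOV REGULARIZED NMF

As a function of one row of $\mathbf B$ or one column of $\mathbf C$, the objective is, up to a constant,

$$f(x)=\tfrac12x^THx-q^Tx,\qquad H=G+\rho I,$$

with the following data.

| $x$ | $a$ | $G$ | $q$ | $\rho$ | $\gamma$ | $\delta$ |
|---|---|---|---|---|---|---|
| $\mathfrak b_m^T$ | $\mathfrak a_m^T$ | $\mathbf{CC}^T$ | $\mathbf Ca$ | $\beta_m$ | $\gamma_m^B$ | $\delta_B$ |
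| $\mathbf c_n$ | $\mathbf a_n$ | $\mathbf B^T\mathbf B$ | $\mathbf B^Ta$ | $\alpha_n$ | $\gamma_n^C$ | $\delta_C$ |

For nonnegative factors, $H$ is symmetric and $H,q\ge0$. Fix $\sigma>0$ and put $g=Hx-q$. Let $\bar x_i=x_i$ if $g_i\ge0$, and $\bar x_i=\max(x_i,\sigma)$ otherwise. The additive update is

$$x_i^+=x_i-\frac{\bar x_ig_i}{d_i},\qquad d_i=(H\bar x)_i+\delta.\tag{4}$$

---

**Algorithm 1** The iteration of [1, Algorithm 3].

Start from $z^0\ge0$ and $\lambda^0\ge0$. For $k=0,1,\dots$:

1) Apply eq. 4 to each row of $\mathbf B^k$, using $\mathbf C^k$ and $\boldsymbol\beta^k$, to get $\mathbf B^{k+1}$.
2) Apply eq. 4 to each column of $\mathbf C^k$, using $\mathbf B^{k+1}$ and $\boldsymbol\alpha^k$, to get $\mathbf C^{k+1}$.
3) Evaluate eq. 3 at $(\mathbf B^{k+1},\mathbf C^k)$ to get $\boldsymbol\beta^{k+1}$, and at $(\mathbf B^{k+1},\mathbf C^{k+1})$ to get $\boldsymbol\alpha^{k+1}$.

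---

We have corrected two misprinted iteration indices in [1, eqs. 23 and 27]. The stopping test is omitted, since convergence concerns the infinite sequence. The program in [1] uses $\mathbf C^{k+1}$ for both parts of step 3, and our proofs cover that variant too. Its default constants are $\gamma_m^B=\gamma_n^C=0.1$ and $\sigma=\delta_B=\delta_C=10^{-9}$.

## IV. CONVERGENCE ANALYSIS

In subsections A–C, the factors are generated by steps 1 and 2 from an arbitrary sequence $\lambda^k\ge0$, which may or may not come from step 3. We abbreviate $J_{\lambda^k}$ to $J_k$.

### A. The nonincreasing property

The matrix inequality underlying the auxiliary function of [2] can be applied directly to the step.

*Lemma 1:* If $x\ge0$, then $x^+\ge0$ and $f(x)-f(x^+)\ge\frac12\sum_i\bar x_ig_i^2/d_i$.

*Proof:* Put $t_i=g_i/d_i$. Then $t_i<1$, since $g_i\le(H\bar x)_i$. If $g_i\ge0$, then $x_i^+=x_i(1-t_i)\ge0$, and otherwise $x_i^+\ge x_i$. For $h=x-x^+=\bar x\odot t$, the inequality $2t_it_j\le t_i^2+t_j^2$ gives

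$$h^THh=\sum_{i,j}H_{ij}\bar x_i\bar x_jt_it_j\le\sum_i\bar x_it_i^2(H\bar x)_i\le\sum_i\frac{\bar x_ig_i^2}{d_i}=g^Th.$$

Hence $f(x)-f(x^+)=g^Th-\frac12h^THh\ge\frac12g^Th$. ∎

Collect the vectors $\bar x,g,d$ of iteration $k$ into $\bar z^k,g^k,d^k$, and define

$$s_k=\Big(\sum_i\bar z_i^k(g_i^k)^2\Big)^{1/2}.$$

If $z^k$ and $\lambda^k$ are bounded, then the $d_i^k$ lie between two positive constants. In that case lemma 1 and eq. 4 give, for some $\kappa>0$,

$$J_k(z^k)-J_k(z^{k+1})\ge\kappa s_k^2,\qquad z^{k+1}-z^k=O(s_k),\qquad\nabla J_k(z^k)=g^k+O(s_k).\tag{5}$$

The third estimate follows from the second, because the two blocks of $g^k$ are partial gradients at $z^k$ and at $(\mathbf B^{k+1},\mathbf C^k)$.

### B. Limit points of the factors

The constant $\sigma$ plays the same role here as in [3].

*Lemma 2:* If $\lambda^k\to\lambda^*$ and $z^{k+1}-z^k\to0$, then every limit point $z^*$ of $z^k$ is stationary for $J_{\lambda^*}$. If the parameters come from step 3, then $(z^*,\lambda^*)$ also satisfies eq. 3.

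*Proof:* Along a subsequence, both $z^k$ and $z^{k+1}$ tend to $z^*$. Along it, $g^k\to g^*=\nabla J_{\lambda^*}(z^*)$ and $d^k$ is bounded, so $\bar z_i^kg_i^k\to0$ by eq. 4. Since $0\le z^k\le\bar z^k$, we get $z_i^*g_i^*=0$. If $g_i^*<0$, then eventually $\bar z_i^k\ge\sigma$, which contradicts $\bar z_i^kg_i^k\to0$. Finally, eq. 3 passes to the limit by continuity. ∎

*Theorem 1:* Suppose that $\lambda^k\to\lambda^*>0$ and that $\tau_k=\sum_{j\ge k}\|\lambda^{j+1}-\lambda^j\|$ is finite, as it is when each parameter is monotone. Then $z^k$ is bounded, and every limit point is stationary for $J_{\lambda^*}$.

*Proof:* After discarding finitely many iterations, all parameters are at least some $\ell>0$. Then $J_{k+1}\le(1+\eta_k)J_k$ pointwise, where $\eta_k=(\tau_k-\tau_{k+1})/\ell$ is summable. By lemma 1,

$$J_{k+1}(z^{k+1})\le(1+\eta_k)J_k(z^{k+1})\le(1+\eta_k)J_k(z^k).$$

Thus $\frac\ell2\|z^k\|^2\le J_k(z^k)\le U$ for a constant $U$. The nonnegative numbers $v_k=J_k(z^k)+U\tau_k/\ell$ now satisfy

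$$v_k-v_{k+1}\ge J_k(z^k)-J_k(z^{k+1})\ge\kappa s_k^2.$$

So $s_k\to0$, and lemma 2 applies by eq. 5. ∎

### C. The convergence of the factors

We use the Łojasiewicz inequality [6] in the following form. *If $F$ is real analytic on $\mathbb R^D$ and $W$ is compact, there are $\theta\in(0,1)$ and $K,\epsilon>0$ such that $|F(w)|^\theta\le K\|\nabla F(w)\|$ whenever $w\in W$ and $|F(w)|<\epsilon$.* This follows from the usual local form by a finite covering of $W\cap F^{-1}(0)$. Taking $\epsilon\le1$, we may increase $\theta$ freely within $(0,1)$.

The telescoping argument below is standard [7], and decaying perturbations of gradient systems are treated in [8]. We handle the nonnegativity constraints by the substitution $z=w\odot w$, which is familiar from population dynamics [9].

*Lemma 3:* Let $z^k$ and $\lambda^k$ be bounded, let $\Phi$ be real analytic near the nonnegative orthant, and let $0\le\tau_k=O(k^{-p})$ with $p>1$. Suppose that bounded real sequences $v_k,\omega_k$ and a constant $\kappa>0$ satisfy

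$$v_k-v_{k+1}\ge\kappa s_k^2,\qquad v_k=\Phi(z^k)+O(\tau_k),\qquad\nabla\Phi(z^k)=\omega_k\nabla J_k(z^k)+O(\tau_k).$$

Then $z^k$ converges.

*Proof:* Subtracting a constant from $\Phi$ and $v_k$, we may assume $v_k\downarrow0$. Put $F(w)=\Phi(w\odot w)$, and let $w^k$ be the entrywise square root of $z^k$. By eq. 5 and $z^k\le\bar z^k$,

$$\|\nabla F(w^k)\|=2\|w^k\odot\nabla\Phi(z^k)\|=O(s_k+\tau_k).$$

As $F(w^k)\to0$, the Łojasiewicz inequality gives $v_k^\theta=O(s_k+\tau_k^\theta)$ for large $k$, with some $\theta\in(1/p,1)$. If $s_k>0$, then $v_k>0$, and concavity yields, with a constant $\kappa'>0$,

$$v_k^{1-\theta}-v_{k+1}^{1-\theta}\ge(1-\theta)\frac{v_k-v_{k+1}}{v_k^\theta}\ge\frac{\kappa's_k^2}{s_k+\tau_k^\theta}\ge\kappa'(s_k-\tau_k^\theta).$$

The inequality between the outer terms also holds if $s_k=0$. Since $\sum\tau_k^\theta<\infty$, summation gives $\sum s_k<\infty$. By eq. 5, $z^k$ is a Cauchy sequence. ∎

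*Theorem 2:* In theorem 1, suppose also that $\tau_k=O(k^{-p})$ for some $p>1$. Then $z^k$ converges to a stationary point. In particular, this holds if the parameters are fixed at positive values from some iteration onward.

*Proof:* Apply lemma 3 with $\Phi=J_{\lambda^*}$, $\omega_k=1$, and the $v_k$ of theorem 1, noting that $\|\lambda^k-\lambda^*\|\le\tau_k$. ∎

### D. The automatic parameters: two counterexamples

Every limit of algorithm 1 satisfies eq. 3. If it also satisfies eq. 2, then $\delta_B\beta_m=0$ for all $m$, and hence $\mathbf A=\mathbf{BC}$. So [1, Theorem 12], taken literally, fails for every matrix without an exact factorization. Removing the safeguards does not help, because the asserted limit need not exist at all.

*Theorem 3:* Let the slopes be arbitrary and write $\gamma=\gamma_1^B$. Let $R=1$ and $\mathbf A=\operatorname{diag}(1,\epsilon)$, where $0<\epsilon<\gamma/(1+\gamma)$. Then no pair $(z,\lambda)\ge0$ satisfies both eq. 1 and eq. 2.

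*Proof:* Suppose that one does, with $\mathbf B=(b_1,b_2)^T$ and $\mathbf C=(c_1,c_2)$. By eq. 1,

$$b_2>0\ \Rightarrow\ b_2(\|\mathbf C\|^2+\beta_2)=\epsilon c_2,\qquad c_2>0\ \Rightarrow\ c_2(\|\mathbf B\|^2+\alpha_2)=\epsilon b_2.$$

If $b_2c_2=0$, the second row has nonzero residual, so $\beta_2b_2^2>0$ by eq. 2. The first implication then gives $c_2>0$, a contradiction. Thus both equalities hold, and their product gives $\|\mathbf B\|\|\mathbf C\|\le\epsilon$.

Consequently $u=b_1\mathbf C$ and $r=\mathfrak a_1-u$ satisfy $\|u\|\le\epsilon$ and $\|r\|\ge1-\epsilon$. By eq. 2 and then eq. 1,

$$\gamma\|r\|^2=\beta_1b_1^2=\langle r,u\rangle\le\epsilon\|r\|.$$

Hence $\gamma(1-\epsilon)\le\epsilon$, contrary to the choice of $\epsilon$. ∎

The second example does not depend on the definition of an L-corner. It covers the default constants and the initial parameters recommended in [1, Section IV-E].

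*Theorem 4:* Let $\gamma_m^B=\gamma_n^C=\gamma$ and $\sigma=\delta_B=\delta_C=\delta$, where $20\delta\le\gamma\le1/4$. Take

$$\mathbf A=(1\ \ 1),\qquad R=1,\qquad\mathbf B^0=\delta,\qquad\mathbf C^0=(1/\delta\ \ \ 0),\qquad\lambda^0=0.$$

Then $\|\mathbf C^k\|\to\infty$ under algorithm 1.

*Proof:* Write $\mathbf B=b$ and $\mathbf C=(x\ \ y)$. We show that after every iteration

$$x\ge1/\delta,\qquad xy\le1,\qquad0\le1-bx\le1/x,\qquad\beta,\alpha_2\in[5,1/\delta].\tag{6}$$

For the last condition we use the bound

$$5\le\frac{\gamma}{4\delta}\le\gamma\,\frac{r^2+(1-by)^2}{u^2+\delta}\le\frac{2\gamma}{\delta}\le\frac1\delta\qquad\text{for }r,b,y,u\in[0,\delta].\tag{7}$$

The first iteration leaves $b$ and $x$ unchanged and gives $y=\delta/(1+\delta^2)$, so eq. 6 holds after it. Now assume eq. 6. Step 3 then gives $\alpha_1\le1/(4x^4)$. Since $R=1$, eq. 4 replaces each variable by a convex combination of its old value and $q/H$.

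*Update of $b$.* Here $q=x+y$ and $H=x^2+y^2+\beta\in[x^2,2x^2]$. The weight on $q/H$ is $t=\bar bH/(\bar bH+\delta)$, and $t\ge1/2$ because $\bar bH\ge bx^2\ge x/2$. The new residual is

$$e=1-b^+x=(1-t)(1-bx)+t\,\frac{\beta+y^2-xy}{H}.$$

As $4\le\beta+y^2-xy\le x$, we get $1/x^2\le e\le1/x$. From here on write $b$ for $b^+$, so that $1/2\le bx\le1$.

*Update of $x$.* The gradient is $\alpha_1x-be\le1/(4x^3)-1/(2x^3)=-1/(4x^3)$. It is negative, so the denominator in eq. 4 is at most $b+\delta\le1$, and $x$ increases toward $b/(b^2+\alpha_1)$. Hence

$$x+\frac1{4x^2}\le x^+\le\frac1b.\tag{8}$$

The function $u(1-bu)$ decreases for $u\ge1/(2b)$, so $0\le x^+(1-bx^+)\le xe\le1$.

*Update of $y$.* If $y\le b$, then $y^+\le\max\{y,\,b/(b^2+\alpha_2)\}\le b$, and so $x^+y^+\le1$. If $y>b$, its gradient is positive, and

$$x^+y^+=\frac{x(b+\delta)}{(b^2+\alpha_1)x+\delta}\cdot\frac{y(b+\delta)}{(b^2+\alpha_2)y+\delta}\le\frac{xy\,(b+\delta)^2}{(b/2+\delta)(2b+\delta)}\le xy\le1.$$

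The new $\beta$ and $\alpha_2$ have the form in eq. 7, which completes the induction. By eq. 8, $x^3$ grows by at least $3/4$ in every iteration after the first. ∎

Appending zero rows and columns to $\mathbf A$, with zero initial entries in the factors, gives the same example with $R\ll\min(M,N)$.

### E. The convergence of the solution sequence

We now prove [1, Theorem 12] with eq. 3 in place of eq. 2. The safeguards are assumed small in the precise sense that

$$\delta\|a\|_1<\gamma\|a\|^2\quad\text{for every nonzero row or column }a\text{ of }\mathbf A,\tag{9}$$

with $\gamma,\delta$ as in the table. For any data and slopes, this holds for all sufficiently small $\delta_B,\delta_C$. With the default constants, it holds whenever the nonzero entries of $\mathbf A$ exceed $10^{-8}$.

*Theorem 5:* Assume eq. 9, and let $z^0\ge0$ be arbitrary. If all entries of $\lambda^0$ are sufficiently large, then the sequence $(z^k,\lambda^k)$ of algorithm 1 converges, and its limit satisfies eq. 1 and eq. 3.

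*Proof:* For $\rho>0$, the inequality $g_i\ge\rho x_i-q_i$ turns eq. 4 into

$$x_i^+\le(1-t_i)x_i+t_i\frac{q_i}{\rho},\qquad t_i=\frac{\rho\bar x_i}{d_i}\in[0,1].\tag{10}$$

*The first iteration.* If $g_i<0$, then $x_i<q_i/\rho$, so $x_i^+\le q_i/\rho$. If $g_i\ge0$, then $\bar x_i=x_i$, and

$$x_i^+=\frac{x_i}{d_i}(d_i-g_i)\le\frac{q_i+\delta+\sigma\sum_jG_{ij}}{\rho}.$$

Applying these bounds to $\mathbf B$ and then to $\mathbf C$ shows that $z^1\to0$ as $\min_j\lambda_j^0\to\infty$. At the same time, each entry of $\lambda^1$ tends to $\gamma\|a\|^2/\delta$.

By eq. 9 and continuity, there are $\theta\in(0,1)$ and $\epsilon>0$ such that eq. 3 gives

$$\theta\rho>\|a\|_1\quad\text{for all nonzero }a\tag{11}$$

whenever all entries of the factors lie in $[0,\epsilon]$. Take $\lambda^0$ so large that $z^1\le\epsilon$ and $\lambda^1$ satisfies eq. 11.

*The later iterations.* An entry of $z$ belonging to a zero row or column of $\mathbf A$ has $q_i=0$, so it is nonincreasing and converges. Call the other entries *active*, and let $\mu_k$ be the largest active entry of $z^k$, or zero if there is none. Note that $q_i$ involves only active entries of the other factor.

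Suppose that $z^k\le\epsilon$ and that $\lambda^k$ satisfies eq. 11. In step 1, every active entry has $q_i/\rho\le\theta\mu_k$, so it stays at most $\mu_k$ by eq. 10. The same then holds in step 2. By induction, for all $k\ge1$ we have $z^k\le\epsilon$, eq. 11, and $\mu_{k+1}\le\mu_k$.

The denominators $d_i$ are therefore bounded, and by eq. 11 there is $\kappa>0$ with $t_i\ge\kappa x_i$ for all active entries. An active entry that is at most $\theta\mu_k$ remains so in iteration $k$, and any larger one has $t_i\ge\kappa\theta\mu_k$. By eq. 10,

$$\mu_{k+1}\le\max\{\theta\mu_k,\ \mu_k-\kappa\theta(1-\theta)\mu_k^2\}.$$

Hence $\mu_k\to0$, and $z^k$ converges. Then $\lambda^k$ converges by continuity of eq. 3, and lemma 2 finishes the proof. ∎

## V. DISCUSSION ON THE CONVERGENCE OF THE ALGORITHM

The argument in [1] treats the factors with the parameters held constant. It treats the parameters through results on a single least squares problem whose matrix is held constant. Algorithm 1 satisfies neither assumption, and theorem 4 shows that the two analyses cannot be joined.

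Theorem 5 rescues the existence of appropriate initial values, but its limit is $\mathbf B=\mathbf 0$, $\mathbf C=\mathbf 0$ whenever $\mathbf A$ has no zero row or column. It is therefore not a recipe for computing a factorization. One practical remedy is to freeze the parameters at positive values and use theorem 2. Another is to let all parameters share the total error $E(z)=\|\mathbf A-\mathbf{BC}\|^2$:

$$\beta_m=\frac{\gamma_m^BE(z)}{\|\mathfrak b_m\|^2+\delta_B},\qquad\alpha_n=\frac{\gamma_n^CE(z)}{\|\mathbf c_n\|^2+\delta_C}.\tag{12}$$

This is a safeguarded form of Regińska's product criterion [10], whose multi-parameter versions are studied in [11], [12]. It gives the factors and the parameters a common descent function.

*Theorem 6:* Suppose that $\inf_{z\ge0}E(z)>0$, and replace step 3 by eq. 12 evaluated at $z^{k+1}$. Then for all $z^0,\lambda^0\ge0$, the sequence $(z^k,\lambda^k)$ converges, and its limit satisfies eq. 1 and eq. 12.

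*Proof:* The function

$$\Phi(z)=\log E(z)+\sum_m\gamma_m^B\log(\|\mathfrak b_m\|^2+\delta_B)+\sum_n\gamma_n^C\log(\|\mathbf c_n\|^2+\delta_C)$$

is analytic near the nonnegative orthant, and its sublevel sets in the orthant are compact. For $k\ge1$, put $\omega_k=2/E(z^k)$. Then $\nabla\Phi(z^k)=\omega_k\nabla J_k(z^k)$. Bounding each logarithm by its tangent and using lemma 1 gives

$$\Phi(z^k)-\Phi(z^{k+1})\ge\omega_k\big(J_k(z^k)-J_k(z^{k+1})\big)\ge0.$$

Thus $z^k$ and $\lambda^k$ are bounded, and $\omega_k$ lies between two positive constants. By eq. 5, lemma 3 applies with $v_k=\Phi(z^k)$ and $\tau_k=0$. So $z^k$ converges, eq. 12 passes to the limit, and lemma 2 gives eq. 1. ∎

As with the other results, this guarantees stationarity and makes no claim about the quality of the factorization.

## VI. CONCLUSION

The main theorem of [1] fails for exact L-corners, and it fails for zero initial parameters under any definition of a corner. It holds for safeguarded corners and large initial parameters, though with a degenerate limit. The analysis of the factors reduces to one quadratic inequality and one passage to the limit. Adding the Łojasiewicz inequality gives convergence of the whole sequence, both for fixed positive parameters and for an automatic rule based on the total error.
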